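\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Was}{\mathbb{W}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Opt}{\mathit{Opt}}

\title{An Optimal Transport Bound on Generalization\\ without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Liu and Tao showed that, for a $K$-Lipschitz loss, the expected
generalization error of a learning algorithm is at most $K$ times its
\emph{algorithmic transport cost}. Their proof, and the shortest later proof we
know, first establish an identity for the generalization error and then invoke
Kantorovich--Rubinstein duality. We prove the same bound from the definitions, by
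integrating the Lipschitz inequality twice. Every integrand is nonnegative, and
the only result used is Tonelli's theorem. With $L^p$ norms in place of integrals,
the argument also covers losses that are not Lipschitz, including the squared loss.
\end{abstract}

\section{Introduction}
A learning algorithm is trained on one sample and judged on fresh data. The gap
between its two performances, the generalization error, should be small if a
typical training example has little influence on the output. Zhang, Liu and
Tao~\cite{ZLT} measure this influence by the algorithmic transport cost $\Opt$: how
far, on average and in Wasserstein distance, the law of the output moves when one
training example is revealed. Their main theorem~\cite[Theorem~1]{ZLT} states that
\[
\E[R(W)-R_{S_n}(W)]\le K\cdot\Opt(D,P_{W|S_n})
\]
whenever the loss is $K$-Lipschitz in the hypothesis. The loss may be unbounded,
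and the algorithm may be randomized and may depend on the order of the sample.

This paper gives a simpler proof of that theorem. It makes three points:
\begin{itemize}
\item The theorem is the Lipschitz inequality, integrated once over a coupling and
once over the example. No duality theorem or optimal coupling is needed.
\item The proof compares the two risks without subtracting them, so it requires no
integrability. It gives the original statement, with the same constant, in every
case where that statement is true.
\item The same two steps give a bound in the $p$-Wasserstein distance for losses
whose $p$-th root is Lipschitz.
\end{itemize}
The earlier proofs are already short on the page. The saving is in what they rest
on: a few lines now make up the entire argument, with no theorem of optimal
transport behind them.

Section~\ref{sec:related} reviews earlier proofs and the origins of the ideas we
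use. Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:main} proves the
theorem. Sections~\ref{sec:p} and~\ref{sec:app} give the extension and an
application; the main proof does not depend on them. Section~\ref{sec:end}
concludes.

\section{Related Works}\label{sec:related}

\subsection{Generalization through a Single Training Example}
Replacing one training example is the basic device of algorithmic
stability~\cite{BE,SSSS}, and Raginsky et al.~\cite{RRTWX} introduced a Wasserstein
notion of stability. Alabdulmohsin~\cite{Ala} studied generalization through the
joint law of the output and a randomly chosen training example, using total
variation. Bu, Zou and Veeravalli~\cite{BZV} used the mutual information with each
individual example. We take both the random example and the replacement
construction from this literature.

\subsection{Wasserstein Bounds via Duality}
The proof in~\cite{ZLT} conditions the sample on the output, uses conditional
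independence to pass to one example, reverses the conditioning, and applies
Kantorovich--Rubinstein duality~\cite[Remark~6.5]{Vil}. Bounds involving the whole
sample appear in~\cite{LJ,WDSC}. Rodr\'iguez-G\'alvez et
al.~\cite[Theorem~1]{RBTS} use an independent copy of the output and the same
duality to obtain a bound with one term for each sample index.

The closest work, and the simplest earlier proof we know, is that of Aminian et
al.~\cite[Proposition~1 and Theorem~1]{ABWR}. They express the generalization error
through the average joint law of the output and an example, factor that law, and
apply duality. Their bound is the two-sided form of the one proved here, and is at
least as strong as that of~\cite{RBTS} by~\cite[Proposition~2]{ABWR}.

\subsection{Couplings in Generalization Theory}
Integrating a Lipschitz inequality against a coupling is classical. It is the usual
proof of the easy half of Kantorovich duality~\cite[Chapter~5]{Vil}, and we claim no
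novelty for this step. Park et al.~\cite{Park} also take an infimum over couplings
directly, in a transductive bound. Chu and Raginsky~\cite{CR} derive other bounds
from measurable families of couplings and a decorrelation lemma, and Beck, Ochs and
Fadili~\cite{BOF} give PAC-Bayesian bounds for general transport costs. Our
contribution is to arrange the proof of the theorem of~\cite{ZLT} so that this
elementary step and one further integration are all that remain.

\section{Problem Setup}\label{sec:setup}
We keep the notation of~\cite{ZLT}. Examples lie in a measurable space $\cZ$,
hypotheses lie in a complete separable metric space $(\cW,d)$, and the loss
$\ell:\cW\times\cZ\to[0,\infty)$ is measurable. The sample $S_n=(Z_1,\dots,Z_n)$ has
law $D^n$. An algorithm is a Markov kernel $P_{W|S_n}$, and its output $W$ has
marginal law $P_W$. The population risk and the empirical risk are
\begin{equation}
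R(w)=\int\ell(w,z)\,D(dz),\qquad R_{S_n}(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i).
\end{equation}

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of $(S_n,W)$, so that
$Z_J\sim D$ is a randomly chosen training example. As in~\cite{ZLT}, $P_{W|z}$
denotes the conditional law of $W$ given $Z_J=z$. This means that, for every
measurable $f\ge0$,
\begin{equation}\label{eq:cond}
\iint f(w,z)\,P_{W|z}(dw)\,D(dz)=\E[f(W,Z_J)]=\frac1n\sum_{i=1}^n\E[f(W,Z_i)].
\end{equation}
Integrals of nonnegative functions may equal $+\infty$, and $0\cdot\infty=0$.

\section{Generalization Guarantees via Couplings}\label{sec:main}
We first recall the two definitions that enter the statement.

\begin{definition}[Wasserstein Distance]
For probability measures $P,Q$ on $\cW$, let $\Gamma(P,Q)$ be the set of their
couplings, that is, of probability measures on $\cW\times\cW$ with first marginal
$P$ and second marginal $Q$. For $1\le p<\infty$, put
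\begin{equation}
\Was_p(P,Q)=\inf_{M\in\Gamma(P,Q)}\Big(\int d(w,w')^p\,M(dw,dw')\Big)^{1/p}
\in[0,\infty].
\end{equation}
\end{definition}

\begin{definition}[Algorithmic Transport Cost, \cite{ZLT}]\label{def:opt}
\begin{equation}
\Opt(D,P_{W|S_n})=\int\Was_1(P_W,P_{W|z})\,D(dz).
\end{equation}
\end{definition}

\begin{remark}\label{rem:kernel}
The law $P_{W|z}$ is explicit: overwrite a randomly chosen training example by $z$
and run the algorithm. That is,
\[
P_{W|z}(A)=\frac1n\sum_{i=1}^n
\E\big[P_{W|S_n}(A\mid Z_1,\dots,Z_{i-1},z,Z_{i+1},\dots,Z_n)\big].
\]
To check~\eqref{eq:cond}, compute $\E[f(W,Z_i)]$ by Tonelli's theorem, integrating
over $Z_i$ last. Definition~\ref{def:opt} presupposes, here as in~\cite{ZLT}, that
its integrand is measurable. This is standard, since each $\Was_p$ is lower
semicontinuous under weak convergence~\cite[Chapter~6]{Vil}.
\end{remark}

\begin{theorem}\label{thm:main}
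Suppose that $|\ell(w,z)-\ell(w',z)|\le K\,d(w,w')$ for all $w,w'\in\cW$ and
$z\in\cZ$. Then
\begin{equation}\label{eq:sum}
\E[R(W)]\le\E[R_{S_n}(W)]+K\cdot\Opt(D,P_{W|S_n}).
\end{equation}
In particular, if $\E[R_{S_n}(W)]$ is finite, so that it can be subtracted, then
\begin{equation}\label{eq:diff}
\E[R(W)-R_{S_n}(W)]\le K\cdot\Opt(D,P_{W|S_n}).
\end{equation}
\end{theorem}

\begin{proof}
Fix $z$ and integrate $\ell(w,z)\le\ell(w',z)+K\,d(w,w')$ against any
$M\in\Gamma(P_W,P_{W|z})$. The two loss terms depend only on the marginals of $M$,
so taking the infimum over $M$ gives
\[
\int\ell(w,z)\,P_W(dw)\;\le\;\int\ell(w',z)\,P_{W|z}(dw')+K\,\Was_1(P_W,P_{W|z}).
\]
Now integrate over $z\sim D$. The three terms become $\E[R(W)]$ by Tonelli's
theorem, $\E[R_{S_n}(W)]$ by~\eqref{eq:cond}, and $K\cdot\Opt(D,P_{W|S_n})$ by
definition.
\end{proof}

\begin{remark}[Full strength]
Inequality~\eqref{eq:diff} is Theorem~1 of~\cite{ZLT}. The finiteness condition is
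tacit there, and it is necessary. In that paper $\Was_1$ is defined for laws with a
finite first moment, so $\E[d(w,W)]<\infty$ for every $w\in\cW$. The Lipschitz
condition and the product coupling give, respectively,
\[
\E[R_{S_n}(W)]\le R(w)+K\,\E[d(w,W)],\qquad
\Opt(D,P_{W|S_n})\le2\,\E[d(w,W)].
\]
So if $\E[R_{S_n}(W)]=\infty$, then $R\equiv\infty$, and~\eqref{eq:diff} has an
infinite left side and a finite right side. The form~\eqref{eq:sum} holds even then,
and needs no moment assumption.

The later versions follow in the same way. Exchanging $w$ and $w'$ in the Lipschitz
inequality exchanges the two risks in~\eqref{eq:sum}, which gives the two-sided
bound of~\cite{ABWR}. Using $Z_i$ in place of $Z_J$ and averaging over $i$ gives
that of~\cite{RBTS}.
\end{remark}

\begin{remark}[What has been removed]
Table~\ref{tab} compares the proofs. The duality theorem asserts that Lipschitz test
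functions recover the exact value of $\Was_1$. Its usual proofs need a separation
or minimax theorem, or compactness together with cyclical monotonicity. That work
plays no part in an upper bound. Nor do we need an optimal coupling or a measurable
choice of couplings, because $M$ has disappeared before $z$ is integrated.
\end{remark}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lp{6.6cm}l@{}}
\toprule
Proof & Passage from the sample to one example & Transport input\\
\midrule
Zhang et al.~\cite{ZLT} & law of $S_n$ given $W$, conditional independence, reversal
of conditioning & duality theorem\\
Rodr\'iguez-G\'alvez et al.~\cite{RBTS} & identity using an independent copy of $W$
& duality theorem\\
Aminian et al.~\cite{ABWR} & identity using the average joint law, then its
factorization & duality theorem\\
This paper & defining property~\eqref{eq:cond} of $P_{W|z}$ & definition of
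$\Was_1$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs.}\label{tab}
\end{table}

\section{Upper Bound via Higher-Order Wasserstein Distances}\label{sec:p}
The proof of Theorem~\ref{thm:main} amounts to two uses of the triangle inequality
in $L^1$. It therefore works equally well in $L^p$. Write
\[
\Opt_p=\Big(\int\Was_p(P_W,P_{W|z})^p\,D(dz)\Big)^{1/p}.
\]

\begin{theorem}\label{thm:p}
Let $1\le p<\infty$, and suppose that $w\mapsto\ell(w,z)^{1/p}$ is $K$-Lipschitz for
every $z$. Then
\begin{equation}
\big(\E[R(W)]\big)^{1/p}\le\big(\E[R_{S_n}(W)]\big)^{1/p}+K\cdot\Opt_p.
\end{equation}
\end{theorem}

\begin{proof}
Fix $z$ and $M\in\Gamma(P_W,P_{W|z})$, and take $L^p(M)$ norms in
$\ell(w,z)^{1/p}\le\ell(w',z)^{1/p}+K\,d(w,w')$. Minkowski's inequality, followed by
the infimum over $M$, gives
\[
\Big(\int\ell(w,z)\,P_W(dw)\Big)^{1/p}
\le\Big(\int\ell(w',z)\,P_{W|z}(dw')\Big)^{1/p}+K\,\Was_p(P_W,P_{W|z}).
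\]
Take $L^p(D)$ norms, apply Minkowski's inequality again, and identify the three
terms as in Theorem~\ref{thm:main}.
\end{proof}

The case $p=2$ covers all nonnegative smooth losses. The gradient estimate below is
the self-bounding property used by Srebro, Sridharan and Tewari~\cite{SST}. Lei and
Ying~\cite{LY} prove a related bound in terms of on-average model stability.

\begin{corollary}[Generalization Bound for Smooth Loss Functions]
Let $\cW=\mathbb{R}^k$ with the Euclidean metric, and suppose that each
$\ell(\cdot,z)$ has a $\beta$-Lipschitz gradient, where $\beta>0$. Then
\begin{equation}
\sqrt{\E[R(W)]}\le\sqrt{\E[R_{S_n}(W)]}+\sqrt{\beta/2}\cdot\Opt_2.
\end{equation}
\end{corollary}

\begin{proof}
Let $g$ be the gradient of $\ell(\cdot,z)$ at $w'$. For every $w$, smoothness gives
\[
0\le\ell(w,z)\le\ell(w',z)+\langle g,w-w'\rangle+\tfrac{\beta}{2}\|w-w'\|^2.
\]
The choice $w=w'-g/\beta$ shows that $\|g\|^2\le2\beta\,\ell(w',z)$. For general
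$w$, the right side is therefore at most
$\big(\sqrt{\ell(w',z)}+\sqrt{\beta/2}\,\|w-w'\|\big)^2$. Hence
Theorem~\ref{thm:p} applies with $p=2$ and $K=\sqrt{\beta/2}$.
\end{proof}

\section{Application: Generalization under the Squared Loss}\label{sec:app}
Let $\cZ=\cW=\mathbb{R}^k$ and $\ell(w,z)=\|w-z\|^2$, and let $W$ be the sample
mean. Assume only that $\sigma^2=\E\|Z_1-\E Z_1\|^2$ is finite. This loss is not
Lipschitz, but its square root is $1$-Lipschitz.

By Remark~\ref{rem:kernel}, the pair $\big(W,\;W+(z-Z_J)/n\big)$ couples $P_W$ with
$P_{W|z}$. Hence $\Opt_2^2\le2\sigma^2/n^2$, and Theorem~\ref{thm:p} yields
\begin{equation}
\sqrt{\E[R(W)]}-\sqrt{\E[R_{S_n}(W)]}\le\frac{\sqrt2\,\sigma}{n}.
\end{equation}
The two expected risks equal $\sigma^2(1+1/n)$ and $\sigma^2(1-1/n)$, so the left
side is at least $\sigma/n$. The bound is thus within a factor $\sqrt2$ of the true
value for every $n$ and every such $D$.

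\begin{remark}
We do not reprove the application to deep networks in~\cite[Theorem~7]{ZLT}, which
is separate from the main theorem and fails as stated. It would bound the expected
generalization error by $K\Delta\sqrt{I(S_n;W)/(2n)}$ times a factor below one. Here
$I$ is mutual information, and the Lipschitz constant $K$ and the diameter $\Delta$
refer to the output layer alone.

Take $n=1$ and $D$ uniform on $\{0,1\}$. Let one hidden unit compute $|z-w_1|$, with
$w_1\in\{0,1\}$, and be dropped with probability $1/2$. Let the output layer
multiply by $h\in[1/2,1]$, and let the loss be the mean output $h|z-w_1|/2$. The
algorithm $(w_1,h)=(Z_1,1)$ has generalization error $1/4$, while the claimed bound
is at most $\frac14\sqrt{(\log2)/2}<\frac14$. The argument in~\cite{ZLT} conditions
on the hidden weights, after which the sample need not have law $D^n$.
\end{remark}

\section{Conclusions and Future Remarks}\label{sec:end}
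The transport bound of Zhang, Liu and Tao follows by integrating its hypothesis
twice, and the same argument extends to smooth losses. Two directions seem worth
pursuing:
\begin{itemize}
\item \emph{Other Norms.} The proof rests on monotonicity and the triangle
inequality. Orlicz norms may give similar comparisons between the tails of the
training loss and the test loss.
\item \emph{Better Couplings.} Section~\ref{sec:app} keeps the other $n-1$ examples
fixed. Couplings that also move those examples may give useful estimates for
algorithms that are not stable under replacement.
\end{itemize}

\end{document}
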